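# One Retry Makes Permissive Planning Tractable in Worlds with Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Permissive planning (DeJong and Bennett 1995) makes a planner succeed in the real world by changing which plans it prefers while leaving its faulty model alone. Its tractability proof pays for every schema that applies to a problem, so the cost is exponential when plans are composed from many choices. Here we remove that cost. The world may be any Markov system with hidden state, and the bias space any finite set of conditional plans. We prove that if the planner can try twice from the same practice situation, it can find a plan certified to be within ε of every plan that practice covers. The number of executions is polynomial in the approximate rank of the plans' success functions, however many states or plans there are. We prove that the retry, the coverage and the rank bound are each necessary. We also obtain two polynomial sample bounds for reinforcement learning with one retry. One is for agnostic policy learning in all low-rank Markov decision processes, given a reset distribution. The other is for partially observable processes, with no assumption on the sensor.

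## 1 Introduction

A classical planner can produce many plans that work in its model, and only some of them work in the world. DeJong and Bennett (1995) proposed searching among the planner's preferences, or *biases*, guided by real successes and failures. They wanted a procedure that finds an adequate bias or guarantees that none exists, at a cost that does not grow with the bias space. They obtained one by assuming a generator that produces each schema applicable to a problem with probability at least $p_{\min}$. Its cost is polynomial in $1/p_{\min}$. But a problem whose plans involve $H$ free binary choices can force $p_{\min}\le 2^{-H}$.

We ask when such a space can be searched with polynomially many executions, still without learning a model. Our method uses fragments of plans already tried as instruments for measuring the hidden state. Running two fragments from the same state reveals the inner product of their success functions. These inner products yield ceilings on the adequacy of plans that have never been run. A plan that falls short of its ceiling supplies a new instrument, and in a world of low rank this can happen only a few times.

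### 1.1 Worlds, Plans and Adequacy

A *world* has a measurable state space and $A$ actions with transition kernels $P_a$. The planner does not see the state. After each action a sensor emits a reading whose law depends only on the new state. An execution ends with a goal test, which succeeds in state $x$ with probability $g(x)$. One action, *draw*, discards the current state and supplies a fresh problem from the problem distribution $D$. Thus $P_{\rm draw}(x,\cdot)=D$ for all $x$. The kernels, the sensor, $g$ and $D$ are all unknown.

A *guard* is a predicate on readings, taken from a finite set $\Omega$. We write $\omega(x)$ for the probability that the reading in state $x$ satisfies guard $\omega$.

**Definition.** A *plan* is a finite rooted acyclic graph. At the node *stop*, the goal test is applied. Every other node $u$ has an action $a_u$ and at most $m$ branches $(\omega_i,u_i)$ with mutually exclusive guards. At $u$ the planner performs $a_u$, reads the sensor, and follows the branch whose guard holds. If none holds, the execution fails. The root's action is *draw*.

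The *success function* $v_u(x)$ is the probability of success when execution starts at node $u$ in state $x$. It satisfies

$$v_{\rm stop}=g,\qquad v_u=P_{a_u}\Big(\sum_i\omega_i\,v_{u_i}\Big).\tag{1}$$

At the root of a plan $\pi$ this function is a constant, the *adequacy* $J(\pi)$. The root reads the problem and selects a continuation, so a plan plays the role of a bias. A *bias space* is any finite set $\mathcal P$ of plans, for example those that the planner's model endorses.

DeJong and Bennett pay $\alpha$ for success, $\beta$ for declining a problem and $\gamma$ for failure. To recover their measure, add a *decline* action leading to a state with $g=(\beta-\gamma)/(\alpha-\gamma)$. Their adequacy is then $\gamma+(\alpha-\gamma)J$.

### 1.2 Practice, Coverage and Rank

The planner has a source of practice situations with distribution $\mu$. A *single trial* draws a hidden state from $\mu$ and runs one execution from it. A *double trial* runs two executions from the same drawn state, independently given that state. We call the second one the *retry*.

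Start a plan $\pi$ from $\mu$. Let $d_u(S)$ be the probability that it reaches node $u$ with its state in $S$.

**Definition.** The *coverage number* of $\pi$ is

$$\kappa(\pi)=\sum_{u\ne{\rm stop}}\Big\|\frac{\mathrm d\,d_u}{\mathrm d\mu}\Big\|_{L^2(\mu)} .$$

It is infinite if one of the densities does not exist. The root contributes 1.

Let $\nu=\frac1A\sum_a\mu P_a$ and $\rho=(\mu+\nu)/2$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\rho$ for $L^2$ norms, and $|\cdot|$ for the Euclidean norm.

**Definition.** The *rank* $R(\eta)$ is the least positive dimension of a subspace of $L^2(\rho)$ that comes within $\eta$ of $v_u$ for every node $u$ of every plan in $\mathcal P$.

The rank is at most the number of states and can be far smaller. The planner is told neither the rank nor the subspace.

## 2 Without Retries, Coverage or Low Rank, Permissive Planning Is Intractable

**Theorem 1.** For each $H$ there are three families of worlds, indexed by $z\in\{0,1\}^H$, with a constant sensor and actions $0$, $1$ and *draw*. The bias space consists of the $2^H$ plans that draw and then perform $H$ binary actions. In each family plan $z$ beats every other plan by at least $1/2$. Yet an algorithm making $N$ executions returns $z$ with probability at most $(N+1)2^{-H}$, on average over $z$.

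(a) *No retry.* There are $2H+2$ states, actions 0 and 1 are doubly stochastic, and every plan has $\kappa\le1+H\sqrt{2H+2}$. The algorithm is limited to single trials.

(b) *No coverage.* There are $H+2$ states. The algorithm may restore any visited state any number of times.

(c) *No rank bound.* Every plan has $\kappa\le 1+H\sqrt{2H}$. The algorithm may restore any visited state any number of times.

**Proof.** (a) The states are $(j,\pm)$ for $0\le j\le H$, and $\mu$ is uniform. Problems start at $(0,+)$ and the goal is $(H,+)$. Each binary action advances $j$ modulo $H+1$. At level $j<H$, action $z_{j+1}$ preserves the sign. Every other move randomizes it. In the *null world*, every move randomizes the sign.

(b) The states are $0,\dots,H$ and an absorbing dead state. Problems and practice start at 0, and the goal is $H$. Action $z_{j+1}$ leads from $j$ to $j+1$. Every other move leads to the dead state. In the null world, all moves do.

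(c) A state is a Boolean function of $j\le H$ bits. A binary action fixes its first argument, if it has one. The goal is the function of no arguments with value 1. Under $\mu$, the number $j$ is uniform in $\{1,\dots,H\}$ and the function is uniform. A problem is a uniform function $f$ of $H$ bits with $f(z)$ overwritten by 1. In the null world nothing is overwritten.

In (a) each $d_u$ with $u\neq{\rm stop}$ has density at most $2H+2$, and in (c) at most $2H$. This gives the coverage numbers.

In each family, couple world $z$ to the null world. The observations agree until the algorithm tests the goal after applying $z$ to a problem. In the null world, the $N$ strings tested and the string returned are independent of $z$. They include $z$ with probability at most $(N+1)2^{-H}$. QED

Rank is also an obstacle in each individual world of a broad class.

**Theorem 2.** Fix dynamics with a constant sensor in which every action but *draw* preserves $\mu$. Let $\mathcal P$ consist of the plans that draw and then perform at most $H$ other actions. Write $v_\pi$ for the success function just after the draw. Suppose no subspace of $L^1(\mu)$ of dimension at most $r$ comes within $\eta$ of all the $v_\pi$, where $r\ge24/\eta^2$.

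Suppose an algorithm returns an $\eta/4$-optimal plan with probability $2/3$ for every $D\le\frac32\mu$. Then it needs at least $r/2$ executions, even if it knows the dynamics and uses double trials.

All these plans have $\kappa\le1+2H$, so coverage is not the difficulty.

**Proof.** We choose $h_1,\dots,h_r$ in turn. Some $v_{\pi_j}$ is farther than $\eta$ from the span of $1,h_1,\dots,h_{j-1}$. By duality there is a function $h_j$ orthogonal to that span, with values in $[-1,1]$ and $\int h_jv_{\pi_j}\,\mathrm d\mu>\eta$. Put $D_j=(1+h_j/2)\mu$ and $D_0=\mu$.

Under $D_j$, invariance gives $J(\pi)=\int g\,\mathrm d\mu+\frac12\int h_jv_\pi\,\mathrm d\mu$. An $\eta/4$-optimal plan therefore has $\int h_jv_\pi\,\mathrm d\mu>\eta/2$. By Bessel's inequality, one plan can qualify for at most $4/\eta^2$ values of $j$.

Only executions containing a draw depend on $D$. Such an execution succeeds, independently of all others, with probability $p_j=\int q\,\mathrm dD_j$ for some $q$ with values in $[0,1]$. Since $D_j\ge\mu/2$, Bessel's inequality gives

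$$\sum_{j=1}^r{\rm KL}(p_0\|p_j)\le\sum_{j=1}^r\frac{(\int h_jq\,\mathrm d\mu)^2}{p_0(1-p_0)}\le\frac{{\rm Var}_\mu\,q}{p_0(1-p_0)}\le1 .$$

(If $p_0$ is 0 or 1, all the divergences vanish.) By the chain rule and Pinsker's inequality, $N$ executions give average success probability at most $4/(r\eta^2)+\sqrt{N/2r}$. This is less than $2/3$ when $N<r/2$. QED

## 3 Permissive Planning with One Retry Is Tractable

Fix a coverage allowance $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$. Set

$$\eta=\frac{\varepsilon}{24\,\kappa\sqrt{mA}},\qquad R=R(\eta/2).$$

### 3.1 Plans as Instruments

The planner keeps a *library* $B$ of nodes, each standing for the subplan that begins there. The library always contains *stop*.

An *assignment* $\lambda$ for a plan $\pi$ gives each node $u$ a vector $\lambda_u\in\mathbb R^B$ with $|\lambda_u|\le1$. It represents a guess $f_u=\sum_{b\in B}\lambda_{u,b}v_b$ for the function $v_u$. We fix $\lambda_{\rm stop}$ to be the unit vector at *stop*, so that $f_{\rm stop}=g$. At any other node, the *residual* is the amount by which the guesses violate (1):

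$$r_u=f_u-P_{a_u}\Big(\sum_i\omega_if_{u_i}\Big).$$

The planner cannot evaluate these functions, but it can measure their size.

**Lemma 1.** Let $\tau=\eta^2/(2(m+1)^2|B|)$. With

$$O\big(A^2|B|^2\tau^{-2}\log(2A|B||\Omega|/\delta')\big)$$

double trials, the planner obtains a linear function $\hat J(\lambda)$ and continuous convex functions $N_u(\lambda)$. With probability at least $1-\delta'$, for all plans, assignments and nodes $u\ne{\rm stop}$,

$$\Big|\hat J(\lambda)-\int f_{\rm root}\,\mathrm d\mu\Big|\le\eta,\qquad \|r_u\|_\mu\le N_u(\lambda)\le\|r_u\|_\mu+\eta.\tag{2}$$

**Proof.** Call the functions $v_b$ and $P_a(\omega v_b)$ *features*. Each is the mean, given the starting state, of a bit obtained from one execution. For $v_b$, run $b$ and record success. For $P_a(\omega v_b)$, perform $a$, read the sensor, run $b$, and record whether the guard held and the run succeeded. One such execution serves all guards, so there are $(A+1)|B|$ kinds of execution.

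In a double trial, the product of two such bits has mean equal to the inner product of their features in $L^2(\mu)$. Run every pair of kinds equally often. By Hoeffding's inequality and a union bound, the stated number of trials estimates all means and inner products of features to within $\tau$.

Define $\hat J$ from the estimated means. Its error is at most $\tau\sqrt{|B|}\le\eta$.

The residual $r_u$ combines a list of at most $(m+1)|B|$ features. Its coefficient vector is $c=(\lambda_u,-\lambda_{u_1},-\lambda_{u_2},\dots)$, and $|c|^2\le m+1$. Let $G$ be the Gram matrix of the list and $\hat G$ its symmetric estimate. They differ in operator norm by at most $t=\eta^2/(2(m+1))$. Hence

$$G\preceq\hat G+tI\preceq G+2tI.$$

Put $N_u(\lambda)^2=c^{\top}(\hat G+tI)_+\,c$. The subscript denotes the positive part, which changes nothing when the estimates are accurate. Then $N_u$ is convex and $\|r_u\|_\mu^2\le N_u^2\le\|r_u\|_\mu^2+\eta^2$. QED

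### 3.2 Ceilings on Adequacy

Throughout this subsection we assume (2).

**Definition.** The *ceiling* of a plan is

$$W(\pi)=\min_\lambda\Big[\hat J(\lambda)+\kappa\max_{u\ne{\rm stop}}N_u(\lambda)\Big].$$

This is a convex program. Evaluating it requires no execution of $\pi$.

**Lemma 2.** If $\kappa(\pi)\le\kappa$, then $J(\pi)\le W(\pi)+\eta$.

**Proof.** Fix an assignment and let $e_u=f_u-v_u$. By (1),

$$r_u=e_u-P_{a_u}\Big(\sum_i\omega_ie_{u_i}\Big),\qquad e_{\rm stop}=0.\tag{3}$$

Integrate $r_u$ against $d_u$ and sum over $u\ne{\rm stop}$. Every node but the root is entered through a branch, so the subtracted terms add up to $\sum_{u\ne{\rm root}}\int e_u\,\mathrm d d_u$. Therefore

$$\sum_{u\neq{\rm stop}}\int r_u\,\mathrm dd_u=\int e_{\rm root}\,\mathrm d\mu=\int f_{\rm root}\,\mathrm d\mu-J(\pi).$$

By Cauchy–Schwarz, the left side has absolute value at most $\kappa(\pi)\max_u\|r_u\|_\mu$. Apply (2) and minimize over $\lambda$. QED

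A ceiling may be far too high. We next show that the program then points to the nodes responsible. By the minimax theorem, there is a probability distribution $w$ on the nodes of $\pi$ other than *stop* such that

$$W(\pi)=\min_\lambda\Big[\hat J(\lambda)+\kappa\sum_uw_uN_u(\lambda)\Big].\tag{4}$$

We call $w$ the *blame distribution* of $\pi$.

A node $u$ is *spanned* by $B$ if $\|v_u-\sum_b\lambda_bv_b\|_\rho\le\eta$ for some $\lambda\in\mathbb R^B$ with $|\lambda|\le1$. It is *settled* if it and all its children are spanned. These notions are used only in the analysis.

**Lemma 3.** Let $\pi$ be any plan, whatever its coverage number. Suppose its root is spanned and its unsettled nodes have total blame at most $\eta$. Then $W(\pi)\le J(\pi)+\varepsilon/2$.

**Proof.** Give each spanned node a vector that spans it, and each other node the zero vector. Then $\|e_u\|_\rho$ is at most $\eta$ at spanned nodes and at most 1 elsewhere.

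We have $\mu\le2\rho$ and $\mu P_a\le2A\rho$. Also $\sum_i\omega_i\le1$, so Jensen's inequality gives

$$\Big\|P_a\Big(\sum_i\omega_ie_{u_i}\Big)\Big\|_\mu^2\le\sum_i\int e_{u_i}^2\,\mathrm d(\mu P_a)\le2mA\max_i\|e_{u_i}\|_\rho^2 .$$

Put $c_0=3\sqrt{mA}$, which is at least $\sqrt2+\sqrt{2mA}$. By (3), $\|r_u\|_\mu\le c_0\eta$ at settled nodes and $\|r_u\|_\mu\le c_0$ at all nodes. From (2),

$$\sum_uw_uN_u(\lambda)\le(2c_0+1)\eta,\qquad \hat J(\lambda)\le J(\pi)+(1+\sqrt2)\eta.$$

Substituting in (4) gives $W(\pi)\le J(\pi)+4c_0\kappa\eta=J(\pi)+\varepsilon/2$. QED

### 3.3 Few Instruments Suffice

**Lemma 4.** Let $u_1,\dots,u_N$ be nodes of plans in $\mathcal P$, none of which is spanned by its predecessors. Then $N<8R\log_2(1/\eta)$.

**Proof.** Write $v_j=v_{u_j}$ and work in $L^2(\rho)$. Let

$$M_j=\eta^2I+\sum_{i<j}v_i\otimes v_i,\qquad y=M_j^{-1}v_j,\qquad \lambda_i=\langle v_i,y\rangle.$$

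Then $v_j-\sum_{i<j}\lambda_iv_i=\eta^2y$ and $|\lambda|^2+\eta^2\|y\|^2=\langle v_j,y\rangle$. If the last quantity were at most 1, the node $u_j$ would be spanned. So the Gram matrix $G$ of $v_1,\dots,v_N$ satisfies

$$\det(I+G/\eta^2)=\prod_j\big(1+\langle v_j,M_j^{-1}v_j\rangle\big)>2^N .$$

Project the $v_j$ orthogonally onto the subspace that defines $R$. This splits $G$ as $G'+G''$, with both parts positive semidefinite. Here $G'$ has rank at most $R$ and trace at most $N$, while $G''$ has trace at most $N\eta^2/4$. Concavity of $\log\det$ and the inequality of arithmetic and geometric means give

$$\det(I+G/\eta^2)\le\det(I+G'/\eta^2)\,e^{N/4}\le\Big(1+\frac N{R\eta^2}\Big)^Re^{N/4}.$$

Since $e^{1/4}<\sqrt2$, the number $\xi=N/R$ satisfies $2^{\xi/2}-1-\xi/\eta^2<0$. The left side is convex in $\xi$ and vanishes at 0. Because $\eta\le1/24$, it is positive at $\xi=8\log_2(1/\eta)$, and hence at all larger $\xi$. QED

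### 3.4 Permissive Planning with Retries

**Theorem 3.** There is an algorithm that is given only $\mathcal P,\kappa,\varepsilon,\delta$ and has the following property in every world. With probability at least $1-\delta$, it halts with a plan $\hat\pi\in\mathcal P$ and a number $U$ such that

$$J(\pi)\le U\le J(\hat\pi)+\varepsilon\qquad\text{for every }\pi\in\mathcal P\text{ with }\kappa(\pi)\le\kappa,$$

after at most

$$\tilde O\big(R^5\,n^4\,m^4A^2\,\eta^{-4}\log(2|\Omega|)\big)$$

double trials. Here $n=\min\{s,m/\eta\}$, where $s$ is the largest number of nodes in a plan. The notation $\tilde O$ hides factors polylogarithmic in $R,m,A,1/\eta,1/\delta$.

The cost is thus polynomial in $R,\kappa,m,A,\log|\Omega|,1/\varepsilon$ and $\log(1/\delta)$, however many states and plans there are and however large the plans are. The number $U$ provides the guarantee that permissive planning calls for. Given a threshold $T_a$, either $U<T_a$ and no covered bias is adequate, or $J(\hat\pi)\ge T_a-\varepsilon$.

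**Proof.** We use the following algorithm.

```
Algorithm RPP(P, κ, ε, δ)
  Set B = {stop}
  FOR j = 1, 2, ... DO
    Set δ_j = δ/(6j²)
    Make the measurements of Lemma 1 for B, with failure probability δ_j
    Let π be a plan in P of largest ceiling W(π)
    Let w be its blame distribution
    Execute π to estimate J(π) within ε/8, with failure probability δ_j
    IF the estimate is at least W(π) − 3ε/4 THEN
      Exit with π and U = W(π) + η
    Add the root of π to B
    REPEAT ⌈ln(1/δ_j)/η⌉ times
      Draw a node u from w
      Add u and its children to B
  END FOR
```

Round $j$ can go wrong in three ways. The bounds (2) may fail. The estimate of $J(\pi)$ may fail. Or the unsettled nodes may have blame above $\eta$ while none of them is drawn. Given the past, each has probability at most $\delta_j$, and $3\sum_j\delta_j<\delta$. Assume that none occurs.

Suppose the algorithm exits with $\hat\pi$. By Lemma 2, each plan $\pi'$ with $\kappa(\pi')\le\kappa$ has $J(\pi')\le W(\pi')+\eta\le U$. The exit test gives

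$$U\le J(\hat\pi)+\varepsilon/8+3\varepsilon/4+\eta\le J(\hat\pi)+\varepsilon.$$

Suppose a round does not exit. Then $W(\pi)>J(\pi)+5\varepsilon/8$. By Lemma 3, either the root is not spanned or the unsettled nodes have blame above $\eta$. In both cases the round adds a node that the current library does not span. Choose one such node from each round. Lemma 4 applies to this sequence, so there are at most $8R\log_2(1/\eta)+1$ rounds.

Round $j$ adds at most $\min\{s,\,1+(m+1)\lceil\ln(1/\delta_j)/\eta\rceil\}$ nodes. Hence $|B|=\tilde O(Rn)$ throughout. The measurements of Lemma 1 dominate the cost of a round, and multiplying by the number of rounds gives the bound. QED

The retry need not restore the state exactly. Suppose practice supplies a repeatable set-up $y$, and each execution starts from an independent state drawn from a kernel $K(y,\cdot)$. Let $\mu$ be the marginal law of that state. Double trials then measure the $L^2$ norm of $Kr_u$. This is at most $\|r_u\|_\mu$, so Lemma 3 is unchanged. Lemma 2 holds whenever $d_u=\mathbb E_y[\psi_u(y)K(y,\cdot)]$ for functions $\psi_u$ with $\sum_u\|\psi_u\|_{L^2}\le\kappa$. Theorem 3 then holds with this notion of coverage.

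### 3.5 Worlds That Meet the Restrictions

By (1), every success function except $g$ lies in the range of some $P_a$. Suppose each $P_a$ is, at every state, within total variation distance $\zeta$ of a kernel of rank at most $d$. Then for every sensor and every bias space,

$$R(\zeta)\le Ad+1.\tag{5}$$

Theorem 3 uses $\zeta=\eta/2$, so the permitted error does not shrink as $d$ grows.

For example, let the next state be $F(x,a)$ plus Gaussian noise of covariance $\sigma^2I$. Here $F$ may be any unknown measurable map into the unit ball of $\mathbb R^\ell$. Rounding $F$ to a $\sigma\zeta$-net gives (5) with $d=(1+2/(\sigma\zeta))^\ell$. Thus noisy physical systems of fixed dimension have polynomial rank, even when their dynamics are discontinuous.

Next consider an episodic Markov decision process with horizon $H$, with $A$ actions, and with rewards in $[0,1]$. It has *rank $d$* if each transition kernel factors as $\langle\phi_h(x,a),\chi_h(\cdot)\rangle$ through $\mathbb R^d$. A practice distribution $\mu_h$ is available at each step $h$. For a policy $\pi$ with state distributions $d_h^\pi$, let

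$$C(\pi)=\max_h\big\|\mathrm d\,d_h^\pi/\mathrm d\mu_h\big\|^2_{L^2(\mu_h)}.$$

**Theorem 4.** Let $\Pi$ be any finite class of deterministic Markov policies in a process of rank $d$ with unknown factors and arbitrary rewards. Given $C\ge1$, a number

$$\tilde O\big({\rm poly}(d,A,H,C)\,\varepsilon^{-4}\log(2|\Pi|)\big)$$

of double trials suffices, with probability $1-\delta$, to find a policy in $\Pi$ whose value is at least that of every $\pi\in\Pi$ with $C(\pi)\le C$, less $\varepsilon$.

**Proof.** Add two visible absorbing states, *win* and *lose*, and make *win* the goal. After the action at step $h$, move to an absorbing state with probability $1/(H-h+1)$, choosing *win* with probability equal to the reward just received. The learner can simulate this world. Each step is the final one with probability $1/H$, so $J$ equals the value divided by $H$.

A policy becomes a plan with one node for each pair $(h,a)$ and guards "$\pi(x)=a$". Extend $\pi$ arbitrarily to the absorbing states. Then $m=A$, $s\le HA+2$ and $|\Omega|\le A|\Pi|+1$. Each kernel has rank at most $H(d+2)+2$, so (5) bounds $R$.

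Let $\mu$ be the uniform mixture of the $\mu_h$ and the two absorbing states. The $A$ nodes of a step are reached on disjoint sets of states, so their squared density norms sum to at most $(H+2)(C(\pi)+1)$. Hence

$$\kappa(\pi)\le1+H\sqrt{A(H+2)(C(\pi)+1)}.$$

Apply Theorem 3 with accuracy $\varepsilon/H$. QED

Finally, a planner can often make its own practice situations by acting at random. This needs no assumption about mixing time.

**Theorem 5.** Consider a world with $k$ hidden states and an arbitrary sensor with $O$ readings. Let $P$ be the average of the kernels other than *draw*. Suppose $P$ has a stationary distribution $\theta$ whose entries are all at least a known $\theta_{\min}>0$. Suppose the planner can retry once from a state that it has reached.

Then ${\rm poly}(k,A,O,H,1/\theta_{\min},1/\varepsilon,\log(1/\delta))$ executions, each of polynomial expected length, suffice to find an $\varepsilon$-optimal plan with probability $1-\delta$. Optimality is among all history-dependent plans that take at most $H$ actions after drawing a problem.

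For doubly stochastic actions we may take $\theta_{\min}=1/k$. By Theorem 1(a), even that case is exponential without the retry.

**Proof.** Let $\mathcal P$ be the set of all decision trees of this depth, branching on the reading. Then $m=|\Omega|=O$ and $R\le k$. It remains to construct $\mu$.

Set $L=4AH^2/\theta_{\min}$ and $q=L/(L+1)$. To make a practice situation, draw a problem and take a geometric number of random actions with mean $L$. Its law is

$$\mu=DQ,\qquad Q=(1-q)\sum_{t\ge0}q^tP^t.$$

In particular $\mu\ge q\,\mu P$, so the support $S$ of $\mu$ is closed under every action. No stationary flow leaves $S$, so none enters it. Hence the restriction of $\theta$ to $S$ is invariant.

Put $h=\theta/\mu$ on $S$. With sums over $x,y\in S$,

$$\sum\theta(x)P(x,y)\frac{h(y)}{h(x)}=\sum_y(\mu P)(y)h(y)\le\frac{\theta(S)}q,\qquad \sum\theta(x)P(x,y)\ln\frac{h(y)}{h(x)}=0 .$$

Let $\psi(t)=t-1-\ln t$, which is convex and nonnegative. The two relations give

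$$\sum\theta(x)P(x,y)\,\psi\big(h(y)/h(x)\big)\le1/L .$$

Keep only the terms for one state $x$ and one action $a$ other than *draw*. By Jensen's inequality,

$$\psi\big(P_ah(x)/h(x)\big)\le \frac{A}{L\theta_{\min}}=\frac1{4H^2}.$$

Now $\psi$ increases on $[1,\infty)$, and $\psi(1+t)\ge t^2/4$ for $0\le t\le1$. Therefore

$$P_ah\le(1+1/H)\,h\quad\text{on }S.\tag{6}$$

Stopping the chain at its first visit to $x$ shows that $Q(y,x)\le Q(x,x)$ for all $y$. Since $\theta Q=\theta$, it follows that $Q(x,x)\ge\theta(x)$. Thus $\mu(x)\ge D(x)\theta(x)$, and so $\int h\,\mathrm dD\le k$.

Fix a plan. Let $p_j$ be the sum of $d_u$ over the nodes, other than *stop*, reached $j$ actions after the draw. By (6), $\int h\,\mathrm dp_j\le ek$ for $j<H$. These nodes contribute to $\kappa(\pi)$ the amount

$$\sum_u\Big(\sum_x\frac{d_u(x)^2}{\mu(x)}\Big)^{1/2}\le\sum_x\frac{p_j(x)}{\sqrt{\mu(x)}}\le\Big(\sum_x\frac{p_j(x)}{\mu(x)}\Big)^{1/2}\le\sqrt{ek/\theta_{\min}} .$$

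So every plan has $\kappa(\pi)\le1+H\sqrt{ek/\theta_{\min}}$, and Theorem 3 applies. QED

## 4 Conclusions

Searching a fixed space of behaviors without a correct model is now studied as agnostic policy learning. The classical methods that use a practice distribution (Kakade and Langford 2002; Bagnell et al. 2003) need a policy class rich enough to contain greedy improvements. Without resets, the cost in low-rank processes is exponential in the rank (Sekhari et al. 2021). A practice distribution alone does not make the problem tractable (Krishnamurthy, Li and Sekhari 2025; Li 2026).

The closest result to ours is that of Krishnamurthy, Li and Sekhari (2025). They combine a practice distribution with repeated resets and obtain a polynomial bound for Block MDPs, a special class of low-rank processes. They assume that the practice distribution dominates every one-step transition. Theorem 4 applies to all low-rank processes, needs coverage of the comparison policy only, and uses one retry. Theorem 3 further allows hidden state, approximate rank and history-dependent plans.

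For partially observable processes, the main positive results assume that the sensor reveals the state in a quantitative sense (Liu et al. 2022; Golowich, Moitra and Rohatgi 2022) or that the state is disclosed afterwards (Lee et al. 2023). Trajectory trees (Kearns, Mansour and Ng 1999) restore hidden states and assume nothing about the sensor, but their size is exponential in the horizon. Theorem 5 is polynomial and assumes nothing about the sensor. Conditional sampling plays a related role in learning hidden Markov models without control (Kakade et al. 2023; Liu and Moitra 2025).

Several of our ingredients are borrowed:

- Describing a state by the outcomes of tests, and adding tests after a failure, goes back to Angluin (1987), Rivest and Schapire (1994), and Littman, Sutton and Singh (2001).
- Estimating a squared residual from two samples is due to Baird (1995).
- Minimizing a value estimate subject to small residuals follows Xie et al. (2021).
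- Lemma 4 is a form of the elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári 2011).
- The examples in Theorem 1 are variants of the familiar combination lock (Krishnamurthy, Agarwal and Langford 2016).
- Theorem 2 uses the link between $L^1$ approximation and statistical queries (Dachman-Soled et al. 2015).

What is new is that the plans supply their own features, and that the dual of the ceiling program locates a missing feature even inside an exponentially large plan.

Three limits should be stated. We count real executions, and the search for the largest ceiling may take exponential time. We have not optimized the exponents. Finally, Theorem 2 measures rank in $L^1$, while Theorem 3 measures it in $L^2$ at a finer scale, so together they do not determine the cost in every individual world.
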